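# Maximum Mean Discrepancy with Many Classes: Worst-Case Eigenvalues, Error Bounds and Kernel Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of Iyer, Nath and Sarawagi for class ratio estimation by maximum mean discrepancy (MMD) divides by the minimum eigenvalue $\hat\lambda$ of an empirical Gram matrix of class means. So does its later refinement. We ask how small $\hat\lambda$ can be and how far these bounds can be improved. Consider a kernel bounded by 1, $c$ classes, $n$ labeled instances per class, $n_u$ unlabeled instances, and a population eigenvalue of at least $\lambda$. Put $\rho=1/(\lambda n)$ and $\rho_u=1/(\lambda n_u)$.

First, we show that $\hat\lambda=\Omega(\lambda/(1+c\rho))$ with probability 0.99 whenever $c\rho^2$ is below a small constant. Perturbation arguments need $c\rho$ to be small. The proof rests on a fourth-moment invertibility criterion for random matrices with independent columns. Examples show that this order is attained, and that beyond this range $\hat\lambda$ can fall to $\lambda e^{-\Omega(c\rho^2)}$. Next, we give a semidefinite program that selects a kernel and certifies a squared error of $O(\rho_u+\rho\log(e+c\rho))$ at fixed confidence. Finally, we construct a problem on which the MMD estimator has squared error of this order with constant probability. The examples assume that $c$ is large, $\lambda\le1/64$, $\rho\log c\le1$ and $\rho_u\le1$.

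## 1. Introduction

This work determines how the number of classes enters the guarantees for MMD-based class ratio estimation. Think of a retailer who wants the share of each product category in a stream of reviews. There may be thousands of categories and only a hundred labeled reviews for each. Every class mean is then estimated fairly well, but the matrix of all the means need not be.

The formal problem is as follows. There are $c$ class distributions $P_1,\dots,P_c$. We receive $n$ labeled instances from each, and an unlabeled set $U$ of $n_u$ instances from $\sum_y\theta_yP_y$. The task is to estimate the probability vector $\theta$.

One approach corrects the outputs of a classifier, by EM (Saerens et al., 2002) or by inverting its confusion matrix (Lipton et al., 2018). Another matches mean feature vectors in a reproducing kernel Hilbert space (Zhang et al., 2013). Iyer et al. (2014) analyzed this MMD estimator. They bounded its squared error by a multiple of $(c^2/n_u+c/n)/\hat\lambda$, where $\hat\lambda$ is an empirical minimum eigenvalue, and they used $\hat\lambda$ to learn the kernel. The best refinement we know is due to Dussap et al. (2023). They reduce the numerator to order $(1/n_u+1/n)\log c$, and they too recommend choosing the kernel that maximizes $\hat\lambda$.

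The refined bound looks almost independent of $c$. However, its denominator is random, and standard arguments relate it to the population eigenvalue only when $n$ is of order $c/\lambda$ or more. With $\rho$ and $\rho_u$ as in the abstract, our contributions are these.

We find the worst-case order of $\hat\lambda$ when $c\rho^2$ is small: it is $\lambda/(1+c\rho)$. This range cannot be extended, because $\hat\lambda$ can be exponentially small in $c\rho^2$. The main tool applies to any square random matrix $F$ with independent centered columns $F_j$. It shows that $I+F$ is singular with probability $O(\sum_j\mathbb E\|F_j\|^4)$. It also yields the optimal order, $c^{1/4}$, for the spectral radius when the columns have bounded norm.

We show that when $c\rho^2$ is large, maximizing $\hat\lambda$ can select a kernel that carries no information. We give a different semidefinite program whose value is an empirical error bound of order $\rho_u+\rho\log(e+c\rho)$.

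We prove that this order is the worst-case squared error of the MMD estimator at fixed confidence. So the bound of Iyer et al. can be improved to this order and no further. This last result concerns the MMD estimator, not all estimators.

The upper bounds on error and the lower bound on $\hat\lambda$ hold for every bounded kernel. The claims of sharpness hold for large $c$, $\lambda\le1/64$, $\rho\log c\le1$ and $\rho_u\le1$.

**Outline:** Section 2 recalls the estimator and analyzes its eigenvalue. Section 3 treats kernel selection. Section 4 gives the lower bound on the error, and Section 5 concludes.

## 2. The MMD Estimator and Its Eigenvalue

Let $K$ be a kernel with a measurable feature map $\Phi$ into a separable Hilbert space. Write $\mu_y=\mathbb E_{P_y}\Phi$. Let $\hat\mu_y$ and $\hat\mu_U$ be the sample means of $\Phi$ over class $y$ and over $U$. Put $M=[\mu_1\cdots\mu_c]$ and $\hat M=[\hat\mu_1\cdots\hat\mu_c]$. An MMD estimate $\hat\theta$ is any minimizer of $\|\hat M\theta'-\hat\mu_U\|^2$ over probability vectors $\theta'$.

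Let $Z=\{u\in\mathbb R^c:\sum_yu_y=0\}$. We use three assumptions.

- (A1) All instances are independent and are drawn as in Section 1.
- (A2) $K(x,x)\le1$ for all $x$.
- (A3) $\|Mu\|^2\ge\lambda\|u\|^2$ for all $u\in Z$, where $\lambda>0$.

The empirical eigenvalue is
$$\hat\lambda=\min_{u\in Z,\,u\ne0}\frac{\|\hat Mu\|^2}{\|u\|^2}.$$
This is the version used by Dussap et al. Iyer et al. omit the coordinate of one reference class from the denominator, which can only increase the value. Our examples use vectors that vanish on the reference class, so Theorem 1 and Proposition 1 hold for either empirical eigenvalue.

Throughout, $C$ denotes a sufficiently large absolute constant and $a$ a sufficiently small positive one.

### 2.1. Theoretical Analysis

**Theorem 1.**

1. *Under A1–A3, for every $\delta\in(0,1)$, with probability at least $1-\delta-Cc\rho^2$,*
$$\hat\lambda\ge\frac{\lambda}{\big(1+8\sqrt{c\rho/\delta}\big)^2}.$$
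2. *If $c\ge C$ and $\lambda\le1/64$, some problem satisfying A1–A3 has $\hat\lambda\le C\lambda/(1+c\rho)$ with probability at least 0.99.*
3. *If moreover $\rho\log c\le1$, some problem satisfying A1–A3 has $\hat\lambda\le C\lambda e^{-ac\rho^2}$ with probability at least 0.99.*

The proof uses two lemmas. We state them, deduce the theorem, and then prove them. The first inverts a random perturbation of the identity whose operator norm may be large.

**Lemma 1.** *Let $F$ be a $c\times c$ random matrix whose columns $F_j$ are independent, have mean zero and have finite fourth moments. There is a random matrix $G$, a function of $F$, such that:*

1. *$G(I+F)=I$ with probability at least $1-C\sum_j\mathbb E\|F_j\|^4$;*
2. *$\mathbb E\|Gv\|^2\le4\|v\|^2$ for every fixed $v$;*
3. *$\mathbb E\|Ge_j-e_j\|^2\le64\,\mathbb E\|F_j\|^2$ for every $j$.*

The second lemma supplies the examples. All our constructions use the linear kernel on a Euclidean space with one basis vector $e_y$ per class. For $\lambda\le1/64$, set
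$$\alpha=2\sqrt\lambda,\qquad \tau=\frac1{4\alpha}\ge1,\qquad \sigma^2=\frac{\tau^2}{n}=\frac{\rho}{64}.$$
We say that class $y$ *is* $v\pm\tau v'$ if its instances equal $\alpha(v+\tau v')$ or $\alpha(v-\tau v')$ with probability $1/2$ each. When $v'=0$ we say that it is $v$. We always have $\|v\|,\|v'\|\le\sqrt2$, so $K(x,x)\le1/2$.

Such a class has $\mu_y=\alpha v$ and $\hat\mu_y=\alpha(v+\xi_yv')$, where $\xi_y$ is $\tau$ times an average of $n$ independent signs. In particular $\mathbb E\xi_y^2=\sigma^2$ and $\mathbb E\xi_y^4\le3\sigma^4$.

**Lemma 2.** *Let $k\ge2$ and $\lambda\le1/64$. There are two systems of at most $k$ classes, each with $\|Mu\|^2\ge\lambda\|u\|^2$ for all $u$, such that $\ell=\min_{u\ne0}\|\hat Mu\|^2/\|u\|^2$ behaves as follows.*

1. *In the first, $\ell\le4\lambda/(1+(k-1)\sigma^2/2)$ with probability at least $1-e^{-(k-1)/24}$.*
2. *In the second, if $\rho\le1$, then $\ell\le16\lambda\cdot4^{-(k-1)\sigma^4/83}$ with probability at least $1-4ke^{-8/\rho}$.*

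**Proof of Theorem 1.** Let $W=\hat M-M$. Each column $W_y$ is an average of $n$ independent centered vectors with norm at most 2 and second moment at most 1. Hence
$$\mathbb E\|W_y\|^2\le\frac1n,\qquad \mathbb E\|W_y\|^4\le\frac{4n+3n(n-1)}{n^4}\le\frac4{n^2}.$$
Let $L$ be the pseudoinverse of the restriction of $M$ to $Z$. By A3, $\|L\|\le\lambda^{-1/2}$ and $LMu=u$ on $Z$. The matrix $F=LW$ has independent centered columns, with $\mathbb E\|F_y\|^2\le\rho$ and $\mathbb E\|F_y\|^4\le4\rho^2$.

Take $G$ from Lemma 1. If $G(I+F)=I$, then $u=GL\hat Mu$ for $u\in Z$, so $\hat\lambda\ge\lambda/\|G\|^2$. The Frobenius norm satisfies $\mathbb E\|G-I\|_{\rm F}^2\le64c\rho$. Markov's inequality now gives part 1.

For parts 2 and 3, take $k=\lfloor(c-1)/2\rfloor$ and place two copies of the relevant system of Lemma 2 on disjoint coordinates. Let every remaining class $y$, including the reference class, be $e_y$. Then A1–A3 hold.

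Each copy supplies a vector attaining its value of $\ell$. The two vectors are orthogonal, and so are their images under $\hat M$. Some nonzero combination of them lies in $Z$. Therefore $\hat\lambda$ is at most the larger of the two values of $\ell$. The failure probability is at most $2e^{-(k-1)/24}$ in part 2 and at most $4c^{-7}$ in part 3. ∎

**Proof of Lemma 1.** We add the columns one at a time and update the inverse, skipping updates that become too large. Write $\mathbb E_t$ for expectation given $F_1,\dots,F_t$, and $x(t)$ for coordinate $t$ of a vector $x$.

*Construction.* Define $\psi_t(f)=f/(1+f(t))$ if $\|f\|\le1/2$, and $\psi_t(f)=0$ otherwise. In both cases
$$\|\psi_t(f)\|\le\min(1,2\|f\|),\qquad \|\psi_t(f)-f\|\le2\|f\|^2.\tag{1}$$
Let $\beta=1/40$ and $G_0=I$. For $t=1,\dots,c$, put
$$f_t=G_{t-1}F_t,\qquad q_t=\mathbb E_{t-1}\|f_t\|^4,\qquad \chi_t=\mathbf 1\{q_1+\dots+q_t\le\beta^4\},$$
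$$z_t=\chi_t\psi_t(f_t),\qquad G_t=(I-z_te_t^\top)G_{t-1}.$$
Set $G=G_c$. The indicator $\chi_t$ is known at time $t-1$, and $\sum_t\chi_tq_t\le\beta^4$. Also $\|G_t\|\le2^t$, so all moments below are finite.

Let $\mathcal E$ be the event that $\chi_c=1$ and $\|f_t\|\le1/2$ for all $t$. On $\mathcal E$, the matrix $I-z_te_t^\top$ is the inverse of $I+f_te_t^\top$. Induction then gives $G_t(I+\sum_{j\le t}F_je_j^\top)=I$. Thus $G(I+F)=I$ on $\mathcal E$.

*Propagation of one vector.* Fix a time $s\ge0$ and a vector $v$ known at that time. Let $x_s=v$ and $x_t=(I-z_te_t^\top)x_{t-1}$ for $t>s$. Write $\|X\|_*=(\mathbb E_s\|X\|^4)^{1/4}$. We claim that
$$\|x_m\|_*\le2\|v\|\qquad(s\le m\le c).\tag{2}$$

Define a vector $\eta$ by $\eta(t)=x_{t-1}(t)$ for $t>s$, and $\eta(t)=0$ otherwise. Its coordinate $t$ is known at time $t-1$. If $\Pi_t$ is the projection onto the coordinates greater than $t$, then
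$$x_m=v-\sum_{s<t\le m}\eta(t)z_t,\qquad \eta=\Pi_sv-\sum_{t>s}\eta(t)\Pi_tz_t.\tag{3}$$
It suffices to prove that, for all deterministic matrices $T_t$ of norm at most 1,
$$\Big\|\sum_{t>s}\eta(t)T_tz_t\Big\|_*\le\tfrac12\|\eta\|_*.\tag{4}$$
Indeed, the second identity in (3) then gives $\|\eta\|_*\le2\|v\|$, and the first gives (2).

To prove (4), let $b_t=\mathbb E_{t-1}z_t$. Since $\mathbb E_{t-1}f_t=0$, (1) gives $\|b_t\|\le2\chi_t\sqrt{q_t}$. By Cauchy–Schwarz,
$$\Big\|\sum_{t>s}\eta(t)T_tb_t\Big\|\le2\|\eta\|\Big(\sum_t\chi_tq_t\Big)^{1/2}\le2\beta^2\|\eta\|.\tag{5}$$

What remains is a martingale $S_t$ with increments $d_t=\eta(t)T_t(z_t-b_t)$. Put $\gamma=4\beta$. By (1), $\mathbb E_{t-1}\|z_t-b_t\|^4\le\gamma^4$, so
$$\mathbb E_{t-1}\|d_t\|^2\le\gamma^2|\eta(t)|^2,\qquad \mathbb E_{t-1}\|d_t\|^4\le\gamma^4|\eta(t)|^4.$$
In any real Hilbert space,
$$\|S+d\|^4\le\|S\|^4+4\|S\|^2\langle S,d\rangle+8\|S\|^2\|d\|^2+3\|d\|^4.$$
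Sum this inequality over the increments and take expectations. With $N=\|S_c\|_*$ and $Y=\|\eta\|_*$, Cauchy–Schwarz and Doob's $L^4$ inequality give
$$N^4\le8\gamma^2\,\mathbb E_s\Big[\max_t\|S_t\|^2\|\eta\|^2\Big]+3\gamma^4Y^4\le\tfrac{128}9\gamma^2N^2Y^2+3\gamma^4Y^4.$$
Hence $N\le4\gamma Y=0.4Y$. Together with (5), this proves (4), and so (2).

*Conclusion.* Taking $s=0$ in (2) gives part 2. The column $F_t$ is independent of $G_{t-1}$, so (2) also gives
$$\mathbb Eq_t=\mathbb E\|f_t\|^4\le16\,\mathbb E\|F_t\|^4,\qquad \mathbb E\|f_t\|^2\le4\,\mathbb E\|F_t\|^2.$$
By Markov's inequality, $\Pr(\mathcal E^{\rm c})\le16(\beta^{-4}+16)\sum_t\mathbb E\|F_t\|^4$. This is part 1.

Finally, every factor $I-z_te_t^\top$ with $t\ne j$ fixes $e_j$. So $Ge_j-e_j$ is the vector $x_c$ obtained from $s=j$ and $v=-z_j$. By (2) and (1),
$$\mathbb E\|Ge_j-e_j\|^2\le4\,\mathbb E\|z_j\|^2\le16\,\mathbb E\|f_j\|^2\le64\,\mathbb E\|F_j\|^2.\qquad∎$$

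**Proof of Lemma 2.** Independent nonnegative variables $X_j$ satisfy $\Pr(\sum X_j\le\sum\mathbb EX_j-x)\le\exp(-x^2/(2\sum\mathbb EX_j^2))$ (Maurer, 2003). Hence, for any $m$ of the variables $\xi_j$,
$$\Pr\Big(\sum_j\xi_j^2<m\sigma^2/2\Big)\le e^{-m/24}.\tag{6}$$

*First system.* One class $h$ is $e_h$, and each of $k-1$ other classes $j$ is $e_j\pm\tau e_h$. Then $M=\alpha I$. Take $u_j=\xi_j$ and $u_h=-\sum_j\xi_j^2$, or take $u=e_h$ if all $\xi_j$ vanish. This gives $\ell\le\alpha^2/(1+\sum_j\xi_j^2)$. Now apply (6).

*Second system.* Let $m=\lceil81/\sigma^4\rceil$ and $T=\lfloor(k-1)/(m+1)\rfloor$. Use classes $h_0,\dots,h_T$ and blocks $B_1,\dots,B_T$ of $m$ classes each:

- for $1\le i\le T$, class $h_{i-1}$ is $e_{h_{i-1}}+m^{-1/2}\sum_{j\in B_i}e_j$;
- class $h_T$ is $e_{h_T}$;
- class $j\in B_i$ is $e_j\pm\tau(e_j+e_{h_i})$.

Here $M=\alpha(I+V)$ with $V^2=0$ and $\|V\|\le1$. So $\|M^{-1}\|\le2/\alpha=\lambda^{-1/2}$, as required.

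Consider the event on which $|\xi_j|\le1/2$ for all $j$, and every block satisfies $\sum_{B_i}\xi_j\le\sqrt m$ and $\sum_{B_i}\xi_j^2\ge m\sigma^2/2$. By Hoeffding's inequality and (6), it fails with probability at most
$$k\big(2e^{-1/(8\sigma^2)}+e^{-1/(2\sigma^2)}+e^{-m/24}\big)\le4ke^{-8/\rho}.$$
On this event we solve $\hat Mu=\alpha e_{h_0}$. The solution has $u_{h_0}=1$ and
$$u_j=-\frac{u_{h_{i-1}}}{\sqrt m\,(1+\xi_j)}\quad(j\in B_i),\qquad u_{h_i}=g_i\,u_{h_{i-1}},\qquad g_i=\frac1{\sqrt m}\sum_{j\in B_i}\frac{\xi_j}{1+\xi_j}.$$
For $|x|\le1/2$ we have $x/(1+x)\le x-\frac23x^2$. Thus $g_i\le1-\frac13\sqrt m\,\sigma^2\le-2$. It follows that $\|u\|\ge2^T$ and $\ell\le4\lambda\cdot4^{-T}$. The claim follows because $m+1\le83/\sigma^4$. ∎

The two proofs locate the same threshold. Inversion turns centered noise of size $\sigma$ into a bias of size $\sigma^2$. Over $m$ classes these biases can add up to $\sqrt m\,\sigma^2$, as in the second system. By (5) they can add up to no more than that order.

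**Universal kernels.** Iyer et al. assume a universal kernel. In Theorem 1, and in Theorem 3 below, one may add a small positive multiple of a Gaussian kernel to the linear kernel. This preserves A2 and A3. Only finitely many samples are possible, $\hat\lambda$ is continuous in the kernel, and limits of MMD minimizers are minimizers. So for a small enough multiple the conclusions persist, up to a factor 2.

Lemma 1 has two further consequences. The first concerns inversion of a confusion matrix.

**Corollary 1.** *Let $\Phi(x)=e_{f(x)}$ for a fixed classifier $f$ with values in $\{1,\dots,c\}$, and assume A1 and A3. With probability at least $1-\delta-Cc\rho^2$, the matrix $\hat M$ is invertible and*
$$\|\hat M^{-1}\hat\mu_U-\theta\|\le(8\sqrt\rho+2\sqrt{\rho_u})/\sqrt\delta.$$

*Proof.* The matrix $M$ preserves coordinate sums, so by A3 it is invertible and maps $Z$ onto $Z$. The columns of $W$ and the vector $\zeta_U=\hat\mu_U-M\theta$ lie in $Z$. Thus $\hat M=M(I+F)$. On $\mathcal E$, the error equals $\sum_y\theta_y(Ge_y-e_y)+GL\zeta_U$. Since $\zeta_U$ is independent of $G$, Lemma 1 bounds the root mean square of this expression by $8\sqrt\rho+2\sqrt{\rho_u}$. Apply Markov's inequality. ∎

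**Corollary 2.** *For $F$ as in Lemma 1 and $r>0$, the spectral radius of $F$ is at least $r$ with probability at most $Cr^{-4}\sum_j\mathbb E\|F_j\|^4$. Some such $F$ has columns of norm at most 2 and spectral radius at least $c^{1/4}$ surely.*

*Proof.* Consider the real power series $b=\sum_ib_i\omega^i$ with finite Hilbert norm $|b|=3\big(\sum_i(i+1)^2b_i^2\big)^{1/2}$. They satisfy $\sum_i|b_i|\le|b|/2$, so they converge on the closed unit disc. Young's inequality gives
$$|bb'|\le|b|\sum_i|b_i'|+|b'|\sum_i|b_i|\le|b|\,|b'|.$$
Use these series as scalars, and give vectors the norm $\|x\|^2=\sum_t|x(t)|^2$. The bounds (1) remain valid by the Neumann series. Apart from (1), the proof of part 1 of Lemma 1 uses only that this is a Hilbert norm and that $\|bx\|\le|b|\,\|x\|$.

Apply that proof to the columns $\omega F_j/r$, whose norms are $6\|F_j\|/r$. On $\mathcal E$, the matrix $I+\omega F/r$ is invertible for every complex $\omega$ of modulus at most 1. So the spectral radius is below $r$.

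For the example, let $F_j=\epsilon_j(e_j+c^{-1/2}\mathbf 1)$ with independent signs $\epsilon_j$. The equation
$$x^2-x\,c^{-1/2}\textstyle\sum_j\epsilon_j-(1+\sqrt c)=0$$
has a root $x$ with $|x|^2\ge1+\sqrt c$. Substitution shows that $(1/(x-\epsilon_j))_j$ is an eigenvector with eigenvalue $x$. ∎

**Comparison with other bounds.** Weyl's inequality gives $\sqrt{\hat\lambda}\ge\sqrt\lambda-\|W\|$. In our first system $\|W\|^2$ has order $c/n$, so this route says nothing once $c\rho$ is large. Theorem 1 reaches down to $n$ of order $\sqrt c/\lambda$.

Lemma 2.2 of Iyer et al. (2014) asserts that the eigenvalue drops by at most $O(c^2n^{-3/2})$. Its proof takes the expectation of a nonnegative norm to be zero, and the assertion fails as stated: already for two classes, the central limit theorem generally gives fluctuations of order $n^{-1/2}$. Their consistency conclusion is unaffected.

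The analysis of confusion matrix inversion by Lipton et al. (2018) requires at least order $c$ labels per class, even for a well-conditioned balanced problem. Azizzadenesheli et al. (2019) address small samples by regularizing the estimator. Corollary 1 covers the unregularized inverse from order $\sqrt c$ labels per class when $\lambda$ is constant.

For independent, identically distributed entries, sharp spectral radius bounds are known (Bai & Yin, 1986; Bordenave et al., 2022). Corollary 2 allows arbitrary dependence within a column.

Our proof borrows two general ideas: following an inverse through random rank-one updates (Srivastava & Vershynin, 2013), and analyzing elimination by a stopped martingale (Kyng & Sachdeva, 2016). The estimate of $N$ is a case of the Burkholder–Rosenthal inequality (Burkholder, 1973).

## 3. A Kernel Learning Formulation

The bounds quoted in Section 1 are at least of order $1/(n\hat\lambda)$. With $\lambda=1/64$ and $n=\lceil c^{1/3}\rceil$, Theorem 1 shows that they can be as large as $e^{\Omega(c^{1/3})}$. The same effect can mislead kernel selection.

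### 3.1. Selecting by the minimum eigenvalue

**Proposition 1.** *Let $c\ge C$, $\lambda\le1/64$ and $c\rho^2\ge C$. There are a problem and two kernels bounded by 1, the first satisfying A3, with the following property. For every $\theta$, with probability at least 0.98, the convex combination that maximizes $\hat\lambda$ yields the estimate $(1/c,\dots,1/c)$.*

*Proof.* Take the problem and the kernel $K_1$ of Theorem 1, part 2. Append to each instance an independent feature that is uniform on a finite set. Choose the set so large that all sampled values are distinct with probability at least 0.99. Let $K_2$ indicate equality of this feature.

When the values are distinct, the Gram matrix of class means under $K_2$ is $I/n$. Its eigenvalue is $1/n$, and its MMD estimate is uniform. Under $K_1$, with probability at least 0.99, the vector constructed in Theorem 1 has quotient at most $C\lambda/(1+c\rho)<\lambda\rho=1/n$. Hence every combination with positive weight on $K_1$ has $\hat\lambda<1/n$. ∎

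This concerns selection by the eigenvalue alone. The full formulation of Iyer et al. also has an empirical margin term, which we do not analyze.

### 3.2. Selecting by a relaxed eigenvalue

A difference of two probability vectors has $\ell_1$ norm at most 2. We may therefore change every entry of the Gram matrix slightly at little cost, even when the change is large in operator norm.

Let $K_1,\dots,K_p$ be base kernels satisfying A2, and let $\hat Q_j$ be the matrix $\hat M^\top\hat M$ computed with $K_j$. Put
$$\varepsilon^2=\Big(\frac1n+\frac1{n_u}\Big)\Big(1+\sqrt{2\log(p/\delta)}\Big)^2.$$
Consider the following semidefinite program over weights $w\in\mathbb R_+^p$ and symmetric matrices $B$:
$$\Gamma=\min\ \varepsilon^2\|w\|_1+4\max_{y,y'}|B_{yy'}|\quad\text{s.t.}\quad u^\top\Big(\sum_jw_j\hat Q_j+B\Big)u\ge\|u\|^2\ \ \forall u\in Z.\tag{7}$$
It is feasible, with $w=0$ and $B=I$, and the minimum is attained. For one kernel, taking $B=0$ shows that $\Gamma\le\varepsilon^2/\hat\lambda$.

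**Theorem 2.** *Assume A1. Let $(w,B)$ solve (7), and let $\hat\theta$ be any MMD estimate for $\sum_jw_jK_j$.*

1. *With probability at least $1-\delta$, $\|\hat\theta-\theta\|^2\le\Gamma$.*
2. *If some convex combination of the base kernels satisfies A3, then with probability at least $1-\delta$,*
$$\Gamma\le\frac{8\varepsilon^2}\lambda+32\rho\Big(1+\sqrt{2\log(1+8c\rho/\delta)}\Big)^2.$$

For $p=1$, the ordinary MMD estimate is covered whatever the value of $w$. Its squared error at fixed confidence is therefore $O(\rho_u+\rho\log(e+c\rho))$.

*Proof.* For each base kernel, let $\zeta=\hat\mu_U-\hat M\theta$, and put $\nu=1/n+1/n_u$. Then $\mathbb E\|\zeta\|^2\le\nu$, and the squared bounded differences of $\|\zeta\|$ sum to at most $4\nu$. McDiarmid's inequality gives
$$\Pr\big(\|\zeta\|>(1+r)\sqrt\nu\big)\le e^{-r^2/2}.$$
So with probability at least $1-\delta$, $\|\zeta\|\le\varepsilon$ for every base kernel. On this event $\|\zeta\|^2\le\varepsilon^2\|w\|_1$ for the selected kernel.

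For that kernel, $\hat M\hat\theta$ is the projection of $\hat\mu_U$ onto a convex set containing $\hat M\theta$. Hence $u=\hat\theta-\theta$ satisfies $\|\hat Mu\|\le\|\zeta\|$. Since $\|u\|_1\le2$, the constraint in (7) gives $\|u\|^2\le\Gamma$.

For part 2, work with the convex combination $w^*$ that satisfies A3. Let $r^2=2\log(1+8c\rho/\delta)$ and $t=(1+r)/\sqrt n$. Write $W=W'+W''$, where $W'$ shortens to length $t$ every column of $W$ that is longer. McDiarmid's inequality gives $\Pr(\sqrt n\|W_y\|>1+x)\le e^{-x^2/2}$. Consequently
$$\mathbb E\|W''\|_{\rm F}^2\le\frac cn\int_0^\infty2x\,e^{-(r+x)^2/2}dx\le\frac{2c}ne^{-r^2/2}\le\frac{\delta\lambda}4.$$
With probability at least $1-\delta$ we thus have $\|W''\|\le\sqrt\lambda/2$. Then every $u\in Z$ satisfies $\frac12\sqrt\lambda\|u\|\le\|\hat Mu\|+\|W'u\|$, and so
$$\|u\|^2\le\frac8\lambda\big(\|\hat Mu\|^2+\|W'u\|^2\big).$$
The pair $(8w^*/\lambda,\ 8W'^\top W'/\lambda)$ is therefore feasible. Its cost is at most $8\varepsilon^2/\lambda+32t^2/\lambda$. ∎

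**Related work on kernel selection.** Optimizing an eigenvalue bound over conic combinations is the proposal of Iyer et al. (2014). Relaxing an eigenvalue by an entrywise bounded matrix comes from sparse PCA (d'Aspremont et al., 2007). Controlling noise in a design matrix through the $\ell_1$ norm of the unknown appears in Rosenbaum & Tsybakov (2010). Program (7) combines these ideas, and the next section shows that the resulting order is optimal.

## 4. A Matching Lower Bound

**Theorem 3.** *Let $c\ge C$, $\lambda\le1/64$, $\rho\log c\le1$ and $\rho_u\le1$. There are a problem satisfying A1–A3 and a vector $\theta$ such that, with probability at least $1/20$, every MMD estimate satisfies*
$$\|\hat\theta-\theta\|^2\ge a\big(\rho_u+\rho\log(e+c\rho)\big).$$

In the main construction, the estimator removes a small residual by using absent classes whose sample means are unusually noisy. It then cancels the side effect by giving mass to one more absent class.

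*Proof.* We use the notation introduced before Lemma 2. Since $c$ is large, $\rho\le1/10$. Also $n_u\ge64$. Put $s^2=\tau^2/n+\tau^2/n_u=(\rho+\rho_u)/64$. By symmetry and the Paley–Zygmund inequality, every linear combination $X$ of independent signs satisfies
$$\Pr\Big(X\ge\tfrac12\sqrt{\mathbb EX^2}\Big)\ge\frac3{32}.\tag{8}$$

Let $m=\lfloor(c-2)/2\rfloor$. Let $q$ be the largest positive integer with $11^q\le m\sigma^2/2$, or $q=0$ if there is none. Put $t=\sigma\sqrt{q/8}$. Then $q\le\log c\le n$ and $t\le1$. Moreover,
$$\rho_u+\rho\log(e+c\rho)\le C\max(s,t)^2.$$
It therefore suffices to force an error of order $s$ when $t<400s$, and of order $t$ otherwise.

**Case $t<400s$.** Fix two classes $g$ and $h$. Let $g$ be $e_g\pm\tau e_h$, let every other class $y$ be $e_y$, and let $\theta=e_g$. Then $\hat\mu_U-\hat M\theta=\alpha re_h$, where $r$ is a combination of signs with variance $s^2$. By (8) and Chebyshev's inequality, the event
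$$s/2\le r\le1,\qquad|\xi_g|\le1/2$$
has probability at least $3/32-s^2-4\sigma^2\ge1/20$.

The MMD objective at $\theta+u$, divided by $\alpha^2$, is
$$\sum_{y\ne h}u_y^2+(u_h+\xi_gu_g-r)^2.$$
On our event, the feasible choice $u=(r/4)(e_h-e_g)$ makes it at most $53r^2/64$. So every minimizer has $|u_h+\xi_gu_g|\ge(1-\sqrt{53}/8)r$. This gives $\|u\|\ge r/13\ge s/26$.

**Case $t\ge400s$.** Now $q\ge1$. Put $\kappa=400s/t\le1$, and add one more coordinate $e_*$ to the instance space. Fix classes $g$ and $h$, and disjoint sets $\mathcal R$ and $\mathcal D$ of $m$ further classes each:

- class $g$ is $e_g\pm\tau e_*$;
- class $j\in\mathcal D$ is $e_j\pm\tau(\kappa e_*-e_h)$;
- every other class $y$ is $e_y$.

As in the first case, $\mu_y=\alpha e_y$ for all $y$, so A3 holds. Let $\theta$ put mass $1/2$ on $g$ and spread the rest uniformly over $\mathcal R$.

Let $\pi$ be the vector of label frequencies in $U$. Then $\hat\mu_U-\hat M\pi=\alpha re_*$. Given the labels in $U$, the number $r$ is a combination of signs with variance $\pi_g\tau^2/n_u+\pi_g^2\sigma^2\le s^2$. The objective at $\pi+u$, divided by $\alpha^2$, is
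$$J(u)=\sum_{y\ne h}u_y^2+(u_h-S)^2+(\kappa S+\xi_gu_g-r)^2,\qquad S=\sum_{j\in\mathcal D}\xi_ju_j.$$

*A likely event.* Let $\mathcal D_+=\{j\in\mathcal D:\xi_j\ge t\}$. Split the $n$ signs defining $\xi_j$ into $q$ groups of size at least $n/(2q)$, and apply (8) to each group. This gives $\Pr(\xi_j\ge t)\ge11^{-q}$, so $\mathbb E|\mathcal D_+|\ge2/\sigma^2$. We also have
$$\mathbb E\sum_{y\in\mathcal R}\pi_y^2\le\frac1{4m}+\frac1{2n_u}\le s^2.$$

By Hoeffding's inequality and (8), the event $\{1/4\le\pi_g\le3/4,\ r\ge s/8\}$ has probability at least $\frac3{32}(1-2e^{-8})$. By the inequalities of Chebyshev and Markov, the conditions
$$r\le10s,\qquad\sum_{y\in\mathcal R}\pi_y^2\le100s^2,\qquad|\mathcal D_+|\ge\sigma^{-2},\qquad|\xi_g|\le1$$
fail with probabilities at most $0.01$, $0.01$, $2\sigma^2$ and $\sigma^2$, respectively. So all these conditions hold together with probability at least $1/20$. Assume that they do.

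*A competitor.* Spread a mass $b$ uniformly over $\mathcal D_+$, choosing $b$ so that $S=r/\kappa$. Put $u_h=S$. Both $b$ and $S$ are at most $r/(400s)$. Remove the total mass $b+S\le1/20$ from $\mathcal R$ in proportion to $\pi$. This is feasible because $\pi(\mathcal R)\ge1/4$. The last two terms of $J$ vanish, and
$$J(u)\le\Big(\frac r{400s}\Big)^2\big(\sigma^2+4\cdot16\cdot100s^2\big)\le\frac{r^2}{16}.$$

*The minimizer.* At any minimizer, each of $|u_g|$, $|u_h-S|$ and $|\kappa S+\xi_gu_g-r|$ is therefore at most $r/4$. Hence $\kappa S\ge r/2$. Since $\pi_h=\theta_h=0$,
$$\hat\theta_h-\theta_h=u_h\ge\frac r{2\kappa}-\frac r4\ge\frac r{4\kappa}\ge\frac t{12800}.\qquad∎$$

In particular, consider any error bound for the MMD estimator that is valid with probability 0.99, whether or not it depends on the data. On this problem, with probability at least 0.04, it is at least of the order given by Theorem 2.

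## 5. Conclusion

We studied the eigenvalue on which the guarantees for MMD class ratio estimation rest. In the parameter ranges stated above, replacing the population eigenvalue by the empirical one costs a factor of order $1+c\rho$ in the worst case, as long as $c\rho^2$ is small. After that, the cost can grow exponentially. The estimator itself loses only a factor of order $\log(e+c\rho)$ in the labeled part of its error, and this loss does occur. One semidefinite program certifies that order and selects a kernel attaining it.

Two questions remain. We have not shown that the exponent $c\rho^2$ in Theorem 1 is the worst possible. We also do not know whether the exponential collapse occurs for a Gaussian kernel alone.
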